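# FINITE LENGTH OF NONMONOTONE TRUST REGION ITERATES WITH GRADIENT-SIZED STEPS FOR QUASICONVEX AND RELATED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theorem of Liu and Ma (J. Comput. Math. 32 (2014), 476–490) for a nonmonotone trust region algorithm asserts that $\liminf\|g_k\|=0$ when the level set is bounded, the gradient is Lipschitz continuous and the model Hessians are bounded. We keep these hypotheses and add a two-sided bound on the step length, which the usual subproblem solvers satisfy for uniformly positive definite model Hessians. If the objective is quasiconvex near one accumulation point, possibly after a regular change of variables or in a Riemannian metric, we prove that $\sum\|g_k\|<\infty$ and that the iterates converge to a stationary point along a path of finite length. No Kurdyka–Łojasiewicz inequality is needed, and successive model Hessians may be unrelated. The main tool is an inequality for nested convex sets, whose constant depends on the dimension. Examples show that none of the added hypotheses can simply be omitted.

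*Mathematics subject classification:* 90C30, 65K05, 52A41.

*Key words:* Unconstrained optimization; Nonmonotone trust region method; Convergence of iterates; Finite length; Nested convex sets.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ has a continuous gradient $g$. At an iterate $x_k$, a trust region method forms $g_k=g(x_k)$ and a symmetric matrix $B_k$. Its trial step $d_k$ approximately solves

$$\min\ \phi_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k.\tag{1.2}$$

Nonmonotone methods compare $f(x_k+d_k)$ with a reference value that may exceed $f(x_k)$. Grippo, Lampariello and Lucidi [1] used the largest of several recent values, and Deng, Xiao and Zhou [2] brought this rule to trust regions. Zhang and Hager [3] used an average, which Gu and Mo [4] simplified to

$$D_0=f(x_0),\qquad D_{k+1}=\eta D_k+(1-\eta)f(x_{k+1}).\tag{1.3}$$

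Liu and Ma [5] combined (1.3) with a radius proportional to the length of the last trial step. For a bounded level set, a Lipschitz gradient and bounded $B_k$, their Theorem 3.1 asserts that

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.4}$$

For monotone methods, the stronger conclusion $\|g_k\|\to0$ and an $O(\epsilon^{-2})$ iteration bound are known for many radius rules; see Rieussec and Bastin [6]. These statements do not imply that $\{x_k\}$ converges. Without isolated stationary points, there are three main approaches to that question.

The first assumes a Kurdyka–Łojasiewicz (KL) inequality. It was applied to trust regions by Absil, Mahony and Andrews [7] and Noll and Rondepierre [8], and to general descent methods by Attouch, Bolte and Svaiter [9]. Qian, Tao, Pan and Qi [10] and Kanzow and Lehmann [11, 12] extended it to averaged reference values. However, even a smooth coercive convex function on the plane may fail the KL inequality [13]. Several classical methods can also fail to converge on smooth convex functions [14].

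The second uses convexity and quasi-Fejér monotonicity. It requires the metric to be fixed, or to vary monotonically up to summable errors [15, 16]. Bounds on the eigenvalues of $B_k$ do not give this.

The third uses self-contracted curves. Manselli and Pucci [17] and Daniilidis et al. [18] proved that bounded steepest descent curves of quasiconvex functions have finite length. There are versions for a fixed norm [19], a fixed Riemannian metric [20] and gradient descent with short steps [21]. The relaxations in [22] give finite length in the plane, and in higher dimensions for a small relaxation parameter. Trust region steps, by contrast, may make a large and irregularly changing angle with $-g_k$, and here they may increase $f$.

We take a different route. We prove that for nested compact convex sets $Q_0\supseteq Q_1\supseteq\cdots$ in $\mathbb R^n$, any points $y_k\in Q_k$ and **every** $\varepsilon>0$,

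$$\sum_k\operatorname{dist}(y_k,Q_{k+1})\le\varepsilon\sum_k\|y_{k+1}-y_k\|+\Lambda(n,\varepsilon)\operatorname{diam}Q_0.\tag{1.5}$$

The construction in [13] shows that no such bound holds with $\varepsilon=0$ when $n\ge2$. An arbitrarily small $\varepsilon$ is enough to replace the KL inequality.

To the hypotheses of [5] we add the step condition

$$\min\{\Delta_k,\|g_k\|/\kappa\}\le\|d_k\|\le\kappa\|g_k\|\tag{1.6}$$

and a condition on the sublevel sets near one accumulation point. The latter holds for quasiconvex functions, their compositions with regular maps, geodesically quasiconvex functions and KL functions. We then strengthen (1.4) to

$$\sum_k\|g_k\|<\infty,\qquad\sum_k\|x_{k+1}-x_k\|<\infty.$$

The KL case is known in substance [10, 11]. To our knowledge, (1.5) and the other cases are new, even for convex $f$ and the monotone method with arbitrary bounded, uniformly positive definite $B_k$. Some lower bound on the step is already needed for (1.4): without one, Theorem 3.1 of [5] fails as stated (Example 5.1).

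Section 2 recalls the algorithm, and Section 3 proves (1.5) and the main theorem. Section 4 gives quantitative bounds and a consequence for other descent methods. Section 5 tests the hypotheses on examples, and Section 6 concludes.

## 2. The Nonmonotone Trust Region Algorithm

Norms are Euclidean. Write $f_k=f(x_k)$ and $P_k=\phi_k(0)-\phi_k(d_k)$. As in [5], the trial step satisfies

$$\|d_k\|\le\Delta_k,\qquad P_k\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}\tag{2.1}$$

for a fixed $\tau\in(0,1)$, and it is judged by the ratio

$$\rho_k=\frac{D_k-f(x_k+d_k)}{P_k}.\tag{2.2}$$

The following is the algorithm of [5], with the monotone case $\eta=0$ also allowed.

**Algorithm 2.1.**

**Step 0** Fix $\eta\in[0,1)$, $\mu\in(0,1)$, $0<c_1<1<c_2$, $\Delta_0>0$, $x_0$ and a symmetric $B_0$. Put $k=0$.

**Step 1** Terminate if $g_k=0$.

**Step 2** Find $d_k$ satisfying (2.1).

**Step 3** Evaluate $D_k$ and $\rho_k$ from (1.3) and (2.2).

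**Step 4** If $\rho_k\ge\mu$, put $x_{k+1}=x_k+d_k$ and $\Delta_{k+1}=c_2\|d_k\|$. Otherwise put $x_{k+1}=x_k$ and $\Delta_{k+1}=c_1\|d_k\|$.

**Step 5** Select a symmetric $B_{k+1}$, increase $k$ by one and return to Step 1.

## 3. Global Convergence

Throughout, the algorithm is supposed not to terminate. Let $K(t)=\{x: f(x)\le t\}$. The first three assumptions are those of [5].

**Assumption 3.1.** *The set $\Omega_0=K(f_0)$ is bounded.*

**Assumption 3.2.** *There is $L>0$ with $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega_0$.*

**Assumption 3.3.** *There is $M>0$ with $\|B_k\|\le M$ for all $k$.*

**Assumption 3.4.** *There is $\kappa\ge1$ such that (1.6) holds for all $k$.*

**Remark 3.1.** Suppose that the eigenvalues of all $B_k$ lie in $[M_0,M]$ with $M_0>0$. Then $P_k>0$ implies $\|d_k\|\le2\|g_k\|/M_0$. The exact, Cauchy, dogleg and truncated conjugate gradient steps have length at least $\min\{\Delta_k,\|g_k\|/M\}$. So does the step $-\min\{1,\Delta_k/\|B_k^{-1}g_k\|\}B_k^{-1}g_k$ proposed in [5]. Assumption 3.4 therefore holds for all these steps.

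The last assumption concerns a point $\bar x$.

**Assumption 3.5.** *There are a neighborhood $V$ of $\bar x$, numbers $\lambda>0$ and $\bar t>f(\bar x)$, a map $\Phi:V\to\mathbb R^l$, and compact convex sets $Q(t)\subset\mathbb R^l$, nondecreasing in $t$, such that for all $x\in V$ and $f(\bar x)<t\le\bar t$,*

$$f(x)\le t\ \Rightarrow\ \Phi(x)\in Q(t),\qquad\operatorname{dist}(x,K(t))\le\lambda\operatorname{dist}(\Phi(x),Q(t)).\tag{3.1}$$

*If $l\ge2$, the map $\Phi$ is Lipschitz continuous.*

Recall that a function is quasiconvex if its sublevel sets are convex.

**Proposition 3.1.** *Assumption 3.5 holds at $\bar x$ in each of the following cases.*

*(i) $f$ is quasiconvex on a ball centered at $\bar x$.*

*(ii) $f=h\circ\Phi$ on a neighborhood $U$ of $\bar x$, where $h$ is continuous and quasiconvex near $\Phi(\bar x)$, and $\Phi:U\to\mathbb R^l$ is Lipschitz and metrically regular. The latter means that, for some $\lambda$,*
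$$\operatorname{dist}(x,\Phi^{-1}(y))\le\lambda\|\Phi(x)-y\|\quad\text{for all }(x,y)\text{ near }(\bar x,\Phi(\bar x)).$$

*(iii) Near $\bar x$, $f$ is quasiconvex along the geodesics of a smooth Riemannian metric.*

*(iv) $f$ has the KL property at $\bar x$. That is, $\chi'(f(x)-f(\bar x))\|g(x)\|\ge1$ for all $x$ near $\bar x$ with $f(x)>f(\bar x)$, where $\chi\in C[0,t_0)\cap C^1(0,t_0)$, $\chi(0)=0$ and $\chi'>0$.*

In (ii), $\Phi$ may be a bi-Lipschitz homeomorphism of open sets, or a $C^1$ map whose Jacobian at $\bar x$ is surjective.

*Proof.* (i) Take a small closed ball $V$, $\Phi(x)=x$ and $Q(t)=V\cap K(t)$.

(ii) Choose a small closed ball $W$ centered at $\Phi(\bar x)$, and then $V$, so that $\Phi(V)\subset W$ and the regularity inequality holds on $V\times W$. Let $Q(t)=\{y\in W:h(y)\le t\}$. Since $\Phi^{-1}(Q(t))\subset K(t)$, (3.1) follows.

(iii) Translate so that $\bar x=0$. By smoothness of the exponential map, there are $\varrho>0$ and $0<r\le1/(2\varrho)$ with the following property. Any $p,y$ in $W=\{x:\|x\|\le2r\}$ are joined by a geodesic $c:[0,1]\to\mathbb R^n$ along which $f$ is quasiconvex and for which $\|c'(0)-(y-p)\|\le\varrho\|y-p\|^2$. Put
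$$V=\{x:\|x\|\le r\},\qquad\Phi(x)=(x,\|x\|^2),\qquad Q(t)=\operatorname{conv}\Phi(W\cap K(t)).$$
Let $x\in V\setminus K(t)$, let $p$ be a nearest point of $K(t)$, and put $s=\|x-p\|$ and $v=(x-p)/s$. As $0\in K(t)$, we have $s\le r$ and $p\in W$. For $y\in W\cap K(t)$, the geodesic from $p$ to $y$ stays in $K(t)$, so $v^Tc'(0)\le0$. Hence
$$A(y):=v^T(y-p)-\varrho\|y-p\|^2\le0,$$
whereas $A(x)\ge s/2$. Now $A(y)$ is an affine function of $\Phi(y)$, and its linear part $(v+2\varrho p,-\varrho)$ has norm at most $3+\varrho$. Thus $s\le2(3+\varrho)\operatorname{dist}(\Phi(x),Q(t))$.

(iv) We use the classical length estimate; see [13]. Take $l=1$, $\Phi(x)=\chi(\max\{f(x)-f(\bar x),0\})$ and $Q(t)=[0,\chi(t-f(\bar x))]$. Let the KL inequality hold within distance $2r$ of $\bar x$. Choose $V$ within distance $r$ of $\bar x$, with $\Phi<r$ on $V$. Along a unit speed steepest descent curve from $x\in V\setminus K(t)$, $\Phi$ decreases at rate at least one. The curve therefore reaches $K(t)$ after a length at most $\Phi(x)-\chi(t-f(\bar x))<r$. This gives (3.1) with $\lambda=1$. □

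Let $I=\{k:\rho_k\ge\mu\}$ be the set of successful iterations, and $J$ its complement. The first lemma is from [5].

**Lemma 3.1.** *For all $k$, $f_{k+1}\le D_{k+1}\le D_k$. In particular, $x_k\in\Omega_0$.*

*Proof.* If $f_k\le D_k$, then $f_{k+1}\le D_k$ both for $k\in I$ and for $k\in J$. By (1.3), $D_{k+1}$ lies between $f_{k+1}$ and $D_k$. Induction from $D_0=f_0$ gives the result. □

**Lemma 3.2.** *Under Assumptions 3.2–3.4, there are $\sigma,\gamma,\nu>0$ such that*

$$P_k\ge\sigma\|g_k\|\|d_k\|,\qquad\|d_k\|\ge\gamma\|g_k\|\quad\text{for all }k,\tag{3.2}$$

*and at most $\nu-1$ consecutive iterations are unsuccessful.*

*Proof.* By (2.1) and (1.6), the first inequality holds with $\sigma=\tau\min\{1,1/(\kappa M)\}$.

Put $\beta=(1-\mu)\sigma/(L+M)$ and suppose that $\|d_k\|\le\beta\|g_k\|$. Whenever $s\in[0,1]$ and $x_k+sd_k\in\Omega_0$,
$$g(x_k+sd_k)^Td_k\le-P_k+(L+M)\|d_k\|^2\le-\mu P_k<0.$$
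The segment from $x_k$ to $x_k+d_k$ therefore cannot leave $\Omega_0$. Integration gives $f_k-f(x_k+d_k)\ge\mu P_k$, so $k\in I$.

Let $\gamma=\min\{\Delta_0/\|g_0\|,\ c_1\beta,\ 1/\kappa,\ (c_2-1)/L\}$. We prove by induction that $\Delta_k\ge\gamma\|g_k\|$, which by (1.6) implies $\|d_k\|\ge\gamma\|g_k\|$. The case $k=0$ is clear. If $k\in J$, then
$$\Delta_{k+1}=c_1\|d_k\|>c_1\beta\|g_k\|\ge\gamma\|g_{k+1}\|.$$
If $k\in I$, then
$$\gamma\|g_{k+1}\|\le\gamma\|g_k\|+\gamma L\|d_k\|\le c_2\|d_k\|=\Delta_{k+1}.$$

Finally, if $k,\dots,k+j-1\in J$, then $\gamma\|g_k\|\le\|d_{k+j}\|\le c_1^j\kappa\|g_k\|$. We may take $\nu=1+\log(\kappa/\gamma)/\log(1/c_1)$. □

Enumerate $I$ as $k_0<k_1<\cdots$ and define
$$z_i=x_{k_i},\qquad E_i=D_{k_i},\qquad a_i=\sqrt{E_i-E_{i+1}},\qquad s_i=\sqrt{E_i-f(z_i)}.$$
Note that $z_0=x_0$, $E_0=f_0$ and $s_0=0$. Under Assumption 3.1, $E_i$ decreases to a finite limit $\bar f$.

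**Lemma 3.3.** *Under Assumptions 3.1–3.4, there is $b>0$ such that for all $i$,*

$$\|g(z_i)\|\le ba_i,\qquad\|z_{i+1}-z_i\|\le ba_i,\qquad s_{i+1}\le ba_i.\tag{3.3}$$

*Proof.* We have $x_k=z_{i+1}$ for $k_i<k\le k_{i+1}$. By (1.3),
$$s_{i+1}^2=\eta^{k_{i+1}-k_i}\big(E_i-f(z_{i+1})\big).$$
Consequently $s_{i+1}^2\le E_i-f(z_{i+1})\le a_i^2/(1-\eta)$. The acceptance test and (3.2) give $E_i-f(z_{i+1})\ge\mu\sigma\gamma\|g(z_i)\|^2$, and (1.6) gives $\|z_{i+1}-z_i\|\le\kappa\|g(z_i)\|$. Take $b=(1-\eta)^{-1/2}\max\{1,\kappa(\mu\sigma\gamma)^{-1/2}\}$. □

The next lemma is the central step, and it does not involve the algorithm. We restrict the slopes of a convex function to a family of parallel hyperplanes. For most orientations this hardly changes the gradient, and each hyperplane gives a problem in one dimension less.

**Lemma 3.4.** *For every integer $n\ge0$ and every $\varepsilon>0$ there is a constant $\Lambda(n,\varepsilon)$ with the following property. Let*
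$$\psi_0\le\psi_1\le\dots\le\psi_N\le\psi_0+\delta$$
*be convex 1-Lipschitz functions on $\mathbb R^n$. Let $y_0,\dots,y_{N-1}\in\mathbb R^n$, and put $\ell=\sum_{k=1}^{N-1}\|y_k-y_{k-1}\|$. Then*

$$\sum_{k=0}^{N-1}\big(\psi_{k+1}(y_k)-\psi_k(y_k)\big)\le\varepsilon\ell+\Lambda(n,\varepsilon)\delta.\tag{3.4}$$

*Proof.* For $n=0$ the sum telescopes, and we take $\Lambda(0,\varepsilon)=1$. Let $n\ge1$, and assume the result in dimension $n-1$ for every $\varepsilon$.

*Step 1: restricting the slopes.* The conjugates $h_k(u)=\sup_y\{u^Ty-\psi_k(y)\}$ are convex and lower semicontinuous, and
$$h_0\ge h_1\ge\dots\ge h_N\ge h_0-\delta.$$
Hence they have a common nonempty effective domain $U$, which lies in the closed unit ball. For a closed set $Z$ meeting $U$, define
$$\psi_k^Z(y)=\max_{u\in Z}\{u^Ty-h_k(u)\}.$$
The maximum is attained, and $\psi_k^{\mathbb R^n}=\psi_k$ by biconjugation. The functions $\psi_k^Z$ are convex and 1-Lipschitz, and

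$$\psi_0^Z\le\psi_1^Z\le\dots\le\psi_N^Z\le\psi_0^Z+\delta.\tag{3.5}$$

Every maximizer is a subgradient of $\psi_k^Z$ at $y$. At a point of differentiability, the maximizer is therefore unique and equals the gradient.

Fix an integer $m\ge\max\{n,16n/\varepsilon\}$ and unit vectors $e_1,\dots,e_m$, any $n$ of which are linearly independent. For instance, normalize the vectors $(1,i,\dots,i^{n-1})$. By compactness of the unit sphere, there is $\theta>0$ such that

$$\text{for each }v\ne0,\text{ at most }n-1\text{ indices }i\text{ satisfy }|e_i^Tv|<\theta\|v\|.\tag{3.6}$$

Put $\alpha=\theta\varepsilon/8$, fix $u^\circ\in U$, and define
$$Z_i=\{u:e_i^T(u-u^\circ)\in\alpha\mathbb Z\},\qquad R_k=\psi_k-\frac1m\sum_{i=1}^m\psi_k^{Z_i}.$$

*Step 2: each $R_k$ is $(\varepsilon/4)$-Lipschitz.* Let $y$ be a point at which $\psi_k$ and all $\psi_k^{Z_i}$ are differentiable, with gradients $u_*$ and $u_i$ respectively. Put $G(u)=h_k(u)-u^Ty$. Then $u_*$ is the unique minimizer of $G$, and $u_i$ minimizes $G$ on $Z_i$.

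Call $i$ *bad* if $\|u_i-u_*\|>\varepsilon/8$. If there are bad indices, choose a bad index $j$ for which $G(u_j)$ is least, and put $v=u_j-u_*$. Since $G$ is convex and $G(u_*)<G(u_j)$, every bad $i$ satisfies
$$G(u_*+sv)<G(u_j)\le G(u_i)=\min_{Z_i}G\qquad(0\le s<1).$$
So the segment $\{u_*+sv:0\le s<1\}$ misses $Z_i$. The hyperplanes of $Z_i$ are spaced $\alpha$ apart, whence
$$|e_i^Tv|\le\alpha<\theta\|v\|.$$
By (3.6), there are at most $n-1$ bad indices. As $\|u_i-u_*\|\le2$ for all $i$,
$$\|\nabla R_k(y)\|\le\frac\varepsilon8+\frac{2(n-1)}m\le\frac\varepsilon4.$$
The function $R_k$ is Lipschitz and this bound holds almost everywhere, which proves the claim.

*Step 3: summing the remainders.* Rearrangement gives
$$\sum_{k=0}^{N-1}\big(R_{k+1}(y_k)-R_k(y_k)\big)=R_N(y_{N-1})-R_0(y_0)+\sum_{k=1}^{N-1}\big(R_k(y_{k-1})-R_k(y_k)\big).$$
By Step 2, the last sum and $R_N(y_{N-1})-R_N(y_0)$ are each at most $\varepsilon\ell/4$. By (3.5), $R_N-R_0\le\psi_N-\psi_0\le\delta$. Therefore

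$$\sum_{k=0}^{N-1}\big(R_{k+1}(y_k)-R_k(y_k)\big)\le\frac\varepsilon2\ell+\delta.\tag{3.7}$$

*Step 4: lowering the dimension.* Fix $i$, and let $\pi$ be the orthogonal projection onto $e_i^\perp$. At most $q=1+2/\alpha$ of the hyperplanes forming $Z_i$ meet $U$. For such a hyperplane $H=\{u:e_i^Tu=c\}$,
$$\psi_k^H(y)=c\,e_i^Ty+\psi_k^H(\pi y).$$
The first term does not depend on $k$, and projection does not increase $\ell$. By (3.5), the induction hypothesis applies to the restrictions of the $\psi_k^H$ to $e_i^\perp$. It yields
$$\sum_{k=0}^{N-1}\big(\psi_{k+1}^H(y_k)-\psi_k^H(y_k)\big)\le\frac{\varepsilon}{2q}\ell+\Lambda\Big(n-1,\frac\varepsilon{2q}\Big)\delta.$$
Now $\psi_k^{Z_i}=\max_H\psi_k^H$, and all the increments are nonnegative. Thus $\psi_{k+1}^{Z_i}-\psi_k^{Z_i}\le\sum_H(\psi_{k+1}^H-\psi_k^H)$, and

$$\sum_{k=0}^{N-1}\big(\psi_{k+1}^{Z_i}(y_k)-\psi_k^{Z_i}(y_k)\big)\le\frac\varepsilon2\ell+q\Lambda\Big(n-1,\frac\varepsilon{2q}\Big)\delta.\tag{3.8}$$

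Average (3.8) over $i$ and add (3.7). This proves (3.4) with $\Lambda(n,\varepsilon)=1+q\Lambda(n-1,\varepsilon/(2q))$, where $q$ depends only on $n$ and $\varepsilon$. □

**Lemma 3.5.** *Let $Q_0\supseteq\dots\supseteq Q_N$ be nonempty compact convex sets in $\mathbb R^l$, with every point of $Q_0$ within distance $\delta$ of $Q_N$. Let $y_k\in Q_k$ for $k<N$. Then for every $\varepsilon>0$,*
$$\sum_{k=0}^{N-1}\operatorname{dist}(y_k,Q_{k+1})\le\varepsilon\sum_{k=1}^{N-1}\|y_k-y_{k-1}\|+\Lambda(l,\varepsilon)\delta.$$
*If $l=1$, the first term on the right may be omitted.*

*Proof.* Apply Lemma 3.4 to $\psi_k=\operatorname{dist}(\cdot,Q_k)$. If $l=1$, then $\operatorname{dist}(y_k,Q_{k+1})$ is at most the length of $Q_k$ minus that of $Q_{k+1}$. The sum is then at most $2\delta\le\Lambda(1,\varepsilon)\delta$. □

In particular, (1.5) holds. To handle nonmonotonicity we compare reference values $m$ successful iterations apart and gain a factor $\sqrt m$. This device comes from the KL analyses in [10, 11].

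**Lemma 3.6.** *Let Assumptions 3.1–3.4 hold, and let $p\le q$. Let $Q_p\supseteq Q_{p+1}\supseteq\cdots$ be nonempty compact convex sets in $\mathbb R^l$, with every point of $Q_p$ within distance $\delta$ of $\bigcap_jQ_j$. Suppose that points $y_i\in Q_i$ satisfy*
$$\operatorname{dist}(z_i,K(E_j))\le\lambda\operatorname{dist}(y_i,Q_j)\qquad(p\le i\le q,\ j>i).$$
*If $l\ge2$, suppose also that $\|y_{i+1}-y_i\|\le\|z_{i+1}-z_i\|$ for $p\le i<q$. Then*

$$\sum_{i=p}^qa_i\le\Gamma\Big(\delta+s_p+\sqrt{E_p-\bar f}\Big),\tag{3.9}$$

*where $\Gamma$ depends only on $l$, $\lambda$, $b$ and $L$.*

*Proof.* Put
$$T=\sum_{i=p}^qa_i,\qquad m=\lceil(2b+2)^2\rceil,\qquad L_1=\sqrt{1+L},\qquad r_i=\operatorname{dist}(z_i,K(E_{i+m})).$$
We first show that

$$f(z_i)-E_{i+m}\le r_i\big(\|g(z_i)\|+Lr_i\big).\tag{3.10}$$

This is clear if $r_i=0$. Otherwise let $w$ be a point of $K(E_{i+m})$ nearest to $z_i$. Let $w'$ be the last point of the segment from $z_i$ to $w$ at which $f=f(z_i)$. The segment $[w',w]$ lies in $\Omega_0$, so $\|g\|\le\|g(z_i)\|+Lr_i$ on it. Integration gives (3.10).

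By (3.10) and (3.3),
$$\sum_{j=i}^{i+m-1}a_j^2=E_i-E_{i+m}\le s_i^2+ba_ir_i+Lr_i^2\le(s_i+ba_i+L_1r_i)^2.$$
The Cauchy–Schwarz inequality gives
$$m^{-1/2}\sum_{j=i}^{i+m-1}a_j\le s_i+ba_i+L_1r_i.$$
Sum this over $p\le i\le q$. Every $a_j$ with $j\ge p$ is at most $\sqrt{E_p-\bar f}$, so $\sum_{i=p}^qa_{i+t}\ge T-m\sqrt{E_p-\bar f}$ for $0\le t<m$. Using $s_i\le ba_{i-1}$ for $i>p$, we obtain

$$\sqrt m\,T-m^{3/2}\sqrt{E_p-\bar f}\le s_p+2bT+L_1\sum_{i=p}^qr_i.\tag{3.11}$$

Split $p,\dots,q$ into residue classes modulo $m$. If $l\ge2$, the polygon through the points $y_i$ of one class has length at most $bT$. Applying Lemma 3.5 to each class gives, for every $l$,
$$\sum_{i=p}^qr_i\le\lambda\sum_{i=p}^q\operatorname{dist}(y_i,Q_{i+m})\le\lambda m\big(\varepsilon bT+\Lambda(l,\varepsilon)\delta\big).$$
Choose $\varepsilon=1/(L_1\lambda mb)$. Since $\sqrt m\ge2b+2$, (3.11) implies
$$T\le s_p+m^{3/2}\sqrt{E_p-\bar f}+L_1\lambda m\Lambda(l,\varepsilon)\delta.\qquad\square$$

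We can now prove the main result.

**Theorem 3.1.** *Let $\{x_k\}$ be generated by Algorithm 2.1 under Assumptions 3.1–3.4.*

*(a) We have $\sum_k\|g_k\|^2<\infty$, so every accumulation point is stationary.*

*(b) Suppose that Assumption 3.5 holds at one accumulation point $\bar x$, for example in any of the cases of Proposition 3.1. Then*

$$\sum_{k=0}^\infty\|g_k\|<\infty,\qquad\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty,\qquad x_k\to\bar x.\tag{3.12}$$

*Moreover, the number of indices $k$ with $\|g_k\|>\epsilon$ is $o(\epsilon^{-1})$ as $\epsilon\to0$.*

*Proof.* (a) This part is routine. By Lemmas 3.2 and 3.3,
$$\sum_k\|g_k\|^2\le\nu b^2\sum_ia_i^2=\nu b^2(f_0-\bar f).$$

(b) Since $a_i\to0$, (3.3) gives $s_i\to0$. Hence $f(z_i)\to\bar f$ and $f(\bar x)=\bar f$. Also $a_i>0$ for all $i$, so $\bar f<E_i\le\bar t$ for large $i$. If $l\ge2$, rescale $\Phi$, $Q(t)$ and $\lambda$ so that $\Phi$ is 1-Lipschitz.

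For large $i$ put $Q_i=Q(E_i)$. These compact sets are nested and contain $\Phi(\bar x)$. Therefore
$$\delta_p:=\max_{y\in Q_p}\operatorname{dist}\Big(y,\bigcap_jQ_j\Big)\to0\qquad(p\to\infty).$$
Choose $r>0$ such that $V$ contains the ball of radius $2r$ about $\bar x$. As $\bar x$ is an accumulation point of $\{z_i\}$, there is $p$ with $E_p\le\bar t$ and
$$\|z_p-\bar x\|<r,\qquad b\Gamma\Big(\delta_p+s_p+\sqrt{E_p-\bar f}\Big)<r.$$

Suppose that $z_p,\dots,z_q\in V$. By (3.1), Lemma 3.6 applies with $y_i=\Phi(z_i)$, and
$$\|z_{q+1}-z_p\|\le b\sum_{i=p}^qa_i<r.$$
Thus $z_{q+1}\in V$. By induction the bound holds for every $q\ge p$, so $\sum_ia_i<\infty$. Lemmas 3.2 and 3.3 give

$$\sum_k\|g_k\|\le\nu b\sum_ia_i,\qquad\sum_k\|x_{k+1}-x_k\|\le b\sum_ia_i.\tag{3.13}$$

The sequence $\{x_k\}$ therefore converges, and its limit is $\bar x$. Finally,
$$\epsilon\,\#\{k:\|g_k\|>\epsilon\}\le\sum_k\min\{\epsilon,\|g_k\|\}\to0$$
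by dominated convergence. □

## 4. Length Bounds and Rate of Convergence

When $f$ is quasiconvex on the whole space, the estimates are uniform. In this section $C$ denotes a constant depending only on $n,L,M,\kappa,\tau,\mu,\eta,c_1,c_2$ and a positive lower bound for $\Delta_0/\|g_0\|$. We write $R=\operatorname{diam}\Omega_0$.

**Theorem 4.1.** *Let Assumptions 3.1–3.4 hold, and let $f$ be quasiconvex. Then*
$$\sum_{k=0}^\infty\big(\|g_k\|+\|x_{k+1}-x_k\|\big)\le CR.$$
*In particular, $\|g_k\|>\epsilon$ for at most $CR/\epsilon$ indices.*

*Proof.* The compact convex set $\Omega_0$ contains a minimizer of $f$, at which $g$ vanishes. Hence $f_0-\bar f\le LR^2/2$. Apply Lemma 3.6 with $p=0$, $y_i=z_i$, $Q_i=K(E_i)$, $\lambda=1$ and $\delta=R$. Let $q\to\infty$ and use (3.13). □

For convex $f$, let $X^*$ be the set of minimizers and $f^*$ the minimum value. Define
$$\omega(t)=\max\{\operatorname{dist}(x,X^*):x\in\Omega_0,\ f(x)\le f^*+t\}.$$
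By compactness, $\omega(t)\to0$ as $t\to0$. This function measures distance to the set $X^*$. The next theorem shows that it also controls the distance to the limit point, however slowly $\omega$ decays.

**Theorem 4.2.** *Let Assumptions 3.1–3.4 hold, and let $f$ be convex. Then $x_k$ converges to some $x^*\in X^*$, and*
$$\|x_k-x^*\|\le\sum_{j\ge k}\|x_{j+1}-x_j\|\le C\,\omega(D_k-f^*),\qquad D_k-f^*=O(1/k).$$

*Proof.* Theorem 3.1 gives convergence to a minimizer, so $\bar f=f^*$. Given $k$, let $p$ be the least index with $k_p\ge k$. Then $x_k=z_p$ and $E_p\le D_k$. Put $\delta=\omega(E_p-f^*)$.

Some point of $\Omega_0$ has value $E_p$, and it lies within distance $\delta$ of $X^*$. Thus $s_p^2\le E_p-f^*\le L\delta^2/2$. Lemma 3.6 with $y_i=z_i$ and $Q_i=K(E_i)$, together with (3.3), gives the length bound.

Put $e_i=E_i-f^*$. By convexity, (3.3) and the boundedness of $\{a_i\}$, there is $A>0$ such that for $i\ge1$,
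$$e_{i+1}\le e_i\le s_i^2+R\|g(z_i)\|\le b^2a_{i-1}^2+Rba_i\le A\sqrt{e_{i-1}-e_{i+1}}.$$
Distinguishing the cases $e_{i+1}\ge e_{i-1}/2$ and $e_{i+1}<e_{i-1}/2$, we get
$$\frac1{e_{i+1}}-\frac1{e_{i-1}}\ge\min\Big\{\frac1{2A^2},\frac1{e_0}\Big\}.$$
So $e_i=O(1/i)$. Since $k_{i+1}-k_i\le\nu$, it follows that $D_k-f^*=O(1/k)$. □

Lemma 3.5 is not tied to trust regions. For bounded sequences and convex functions, smooth or not, it removes the KL hypothesis from the abstract convergence theorem of [9]. The assumptions of Section 3 are not used in the next statement.

**Theorem 4.3.** *Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, and let $\{x_k\}$ be a bounded sequence in its domain. Suppose that there are $\alpha,\beta>0$ and $w_{k+1}\in\partial F(x_{k+1})$ such that for all $k$,*
$$F(x_{k+1})+\alpha\|x_{k+1}-x_k\|^2\le F(x_k),\qquad\|w_{k+1}\|\le\beta\|x_{k+1}-x_k\|.$$
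*Then $\{x_k\}$ has finite length and converges to a minimizer of $F$.*

*Proof.* Let $Q_k$ be the closed convex hull of $\{x_j:j\ge k\}$. Put $\ell_k=\|x_{k+1}-x_k\|$ and $r_k=\operatorname{dist}(x_k,Q_{k+1})$. Since $F\le F(x_{k+1})$ on $Q_{k+1}$, the subgradient inequality gives, for $k\ge1$,
$$\alpha\ell_k^2\le F(x_k)-F(x_{k+1})\le\beta\ell_{k-1}r_k.$$
Hence $2\ell_k\le\ell_{k-1}+(\beta/\alpha)r_k$. Sum this inequality and use Lemma 3.5 with $\varepsilon=\alpha/(2\beta)$. For every $N$,
$$\tfrac12\sum_{k=1}^N\ell_k\le\ell_0+(\beta/\alpha)\Lambda(n,\varepsilon)\operatorname{diam}Q_1.$$
The limit is a minimizer because $w_k\to0$ and $\partial F$ has a closed graph. □

## 5. Examples

We examine the hypotheses and the bounds analytically. Every example satisfies Assumptions 3.1–3.3. Except in the first, the steps solve (1.2) exactly, so (2.1) holds with $\tau=1/2$.

**Example 5.1.** *The lower bound in (1.6) cannot be omitted, even for (1.4).* Let $f(x)=x^2/2$, $x_0=2$, $\Delta_0=1$, $B_k=1$ and $d_k=-\Delta_k/(2c_2)$. The model is exact, so every step is accepted. Thus $\Delta_k=2^{-k}$, and $x_k$ decreases to $2-1/c_2>1$. Since $P_k\ge x_k|d_k|/2$, (2.1) holds with $\tau=1/(4c_2)$. Nevertheless $g_k>1$ for all $k$.

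The proof in [5] uses $\Delta_{k+1}\ge\Delta_k$ at successful iterations, and this does not follow from (2.1).

**Example 5.2.** *The upper bound in (1.6) cannot be omitted from Theorem 3.1(b), even for convex $f$.* Let $\eta\in(0,1)$ and $f(x)=\max\{|x|-1,0\}^2$. Take $t_0$ large and $t_k=\eta^k$ for $k\ge1$. Put
$$x_k=(-1)^k(1+t_k),\qquad B_k=\frac{2t_k}{2+t_k+t_{k+1}}\in(0,2).$$
Then $d_k=x_{k+1}-x_k=-g_k/B_k$. These steps decrease in length, so they are feasible if $\Delta_0=|d_0|$. Also $P_k=t_k(2+t_k+t_{k+1})$.

The first step is accepted for large $t_0$ because $\mu<1$. For $k\ge1$ we have $D_k\ge\eta^kt_0^2$, $f_{k+1}\le\eta^k$ and $P_k\le4\eta^k$, so the step is accepted if $t_0^2\ge5$. The iterates accumulate at both $1$ and $-1$.

**Example 5.3.** *Assumption 3.5 cannot be omitted.* We use a discrete form of the classical spiral example; compare [7]. For $k\ge k_*$, with $k_*$ large, put
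$$x_k=\Big(1+\frac1{\log k}\Big)(\cos\log k,\ \sin\log k),\qquad g_k=x_k-x_{k+1},\qquad f_k=\sum_{j\ge k}\|g_j\|^2.$$
Then $\|g_k\|\sim1/k$, and $\|g_j-g_k\|=O((j-k)/k^2)$ for $j>k$.

If $k<j\le2k$, then $\|x_j-x_k\|\ge c(j-k)/k$ for a constant $c>0$, and
$$f_j-f_k-g_k^T(x_j-x_k)=-\sum_{i=k}^{j-1}g_i^T(g_i-g_k)=O\big((j-k)^2/k^3\big).$$
The same bound holds for the expansion about $x_j$. If $j>2k$, then $\|x_j-x_k\|\ge c/\log^2k$, while the values and gradients involved are $O(1/k)$.

The data therefore satisfy, for all $j$ and $k$,
$$\|g_j-g_k\|=O(\|x_j-x_k\|),\qquad|f_j-f_k-g_k^T(x_j-x_k)|=O(\|x_j-x_k\|^2).$$
By Whitney's extension theorem [23, Chapter VI], bounded data with these properties are the values and gradients of a bounded function with Lipschitz gradient. Add $\max\{\|x\|-2,0\}^2$ to make it coercive.

Start the algorithm at $x_{k_*}$ with radius $\|g_{k_*}\|$, and let every $B_k$ be the identity. Since $\|g_{k+1}\|\le c_2\|g_k\|$ and $\rho_k\ge2$, it generates the points $x_k$. They accumulate on the whole unit circle.

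**Example 5.4.** *The exponent one in $\sum\|g_k\|<\infty$ cannot be lowered.* Let $f(x)=|x|^q/q$ with $q>2$. Take $x_0>0$ with $(q-1)x_0^{q-2}\le1$, $B_k=1$ and $\Delta_0=g_0$. All steps are accepted, and $x_{k+1}=x_k-x_k^{q-1}$. Hence $x_{k+1}^{2-q}-x_k^{2-q}\to q-2$, and $g_k$ has exact order $k^{-(q-1)/(q-2)}$. For any $p\in(0,1)$, the series $\sum g_k^p$ diverges when $q$ is large enough.

**Example 5.5.** *The constant in Theorem 4.1 must depend on $n$.* As in the lower bounds of [21], we use widely separated eigenvalues. Let
$$f(x)=\tfrac12\sum_{i=1}^n4^{-i}\big(x^{(i)}\big)^2+\max\{\|x\|-\sqrt n,0\}^2.$$
Take $x_0=(1,\dots,1)^T$ and $\Delta_0=\|g_0\|$, and let every $B_k$ be the identity. We may take $L=3$ and $M=\kappa=1$, and we have $R\le2\sqrt n+2$.

All steps are accepted, and $x_k^{(i)}=(1-4^{-i})^k$. Between iterations $4^{i-1}$ and $4^i$, coordinate $i$ falls by at least $3/4-1/e>1/3$. The path therefore has length at least $n/3$, and $C$ must grow at least like $\sqrt n$.

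## 6. Conclusions

Under the hypotheses of Liu and Ma and the step condition (1.6), quasiconvexity near one accumulation point makes the gradient norms summable and the iterates convergent. The same holds after a regular change of variables and for geodesically quasiconvex functions. No control on the variation of $B_k$ is needed. The proof rests on Lemma 3.4, which supplies for convex sublevel sets the length estimate usually drawn from a KL inequality.

The constants obtained from Lemma 3.4 grow very rapidly with the dimension, and Example 5.5 shows only that some growth is unavoidable. We have not determined their true order. We have also not treated unbounded model Hessians.

## References

[1] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.*, **23** (1986), 707–716.

[2] N.Y. Deng, Y. Xiao, F.J. Zhou, Nonmonotonic trust region algorithm, *J. Optim. Theory Appl.*, **76** (1993), 259–285.

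[3] H. Zhang, W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM J. Optim.*, **14** (2004), 1043–1056.

[4] N.Z. Gu, J.T. Mo, Incorporating nonmonotone strategies into the trust region method for unconstrained optimization, *Comput. Math. Appl.*, **55** (2008), 2158–2172.

[5] J. Liu, C. Ma, A new nonmonotone trust region algorithm for solving unconstrained optimization problems, *J. Comput. Math.*, **32** (2014), 476–490.

[6] J. Rieussec, F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202, 2026.

[7] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16** (2005), 531–547.

[8] D. Noll, A. Rondepierre, Convergence of linesearch and trust-region methods using the Kurdyka–Łojasiewicz inequality, in: *Computational and Analytical Mathematics*, Springer, 2013.

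[9] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.*, **137** (2013), 91–129.

[10] Y. Qian, T. Tao, S. Pan, H. Qi, Convergence of ZH-type nonmonotone descent method for Kurdyka–Łojasiewicz optimization problems, *SIAM J. Optim.*, **35** (2025), 1089–1109.

[11] C. Kanzow, L. Lehmann, Convergence of nonmonotone proximal gradient methods under the Kurdyka–Łojasiewicz property without a global Lipschitz assumption, arXiv:2411.12376, 2024.

[12] C. Kanzow, L. Lehmann, A nonmonotone descent method for optimization problems defined by upper-$\mathcal C^2$ functions over submanifolds, arXiv:2605.26909, 2026.

[13] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.*, **362** (2010), 3319–3363.

[14] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, **195** (2022), 553–603.

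[15] P.L. Combettes, B.C. Vũ, Variable metric quasi-Fejér monotonicity, *Nonlinear Anal.*, **78** (2013), 17–31.

[16] S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, *SIAM J. Optim.*, **27** (2017), 2153–2181.

[17] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata*, **38** (1991), 211–227.

[18] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.*, **25** (2015), 1211–1239.

[19] E. Stepanov, Y. Teplitskaya, Self-contracted curves have finite length, *J. London Math. Soc.*, **96** (2017), 455–481.

[20] A. Daniilidis, R. Deville, E. Durand-Cartagena, L. Rifford, Self-contracted curves in Riemannian manifolds, *J. Math. Anal. Appl.*, **457** (2018), 1333–1352.

[21] C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, *J. Mach. Learn. Res.*, **22** (2021), 1–63.

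[22] A. Daniilidis, R. Deville, E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, *J. Optim. Theory Appl.*, **182** (2019), 81–109.

[23] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
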